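# Variational Bernstein–von Mises Theorems from the Complete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Bernstein–von Mises theorem of Wang and Blei assumes that the variational log likelihood is locally asymptotically normal and that the truth can be tested consistently. We prove that the mean-field variational Bayes (VB) posterior is asymptotically normal without either assumption, provided the *complete-data* model is regular. The result is uniform over all mechanisms that turn complete data into observed data, so the observed model may be dependent, singular or unidentified. The limiting precision is the diagonal of the complete-data information. The center maximizes the exact posterior density divided by the square root of the determinant of that precision. The order of our regularity condition cannot be relaxed. The proof rests on a finite-sample theorem whose constants depend only on the dimension, and which also covers local optima of the evidence lower bound. We use it to transfer Bernstein–von Mises theorems from the exact posterior to VB, and to correct the covariance in Wang and Blei's theorem for restricted local families. We give applications to singular mixtures, hidden Markov models, nonsmooth models and semiparametric models.

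**Keywords:** Bernstein–von Mises, variational methods, missing information, singular models, local optima

## 1 Introduction

Many Bayesian models are simple once their latent variables are filled in. A mixture with known labels is a set of one-sample problems, and a hidden Markov model with known states is a table of counts. Hiding these variables makes the posterior hard to compute. It can also destroy identifiability and make the Fisher information singular. VB methods address the computational difficulty. This paper shows that their asymptotic normality survives the statistical ones.

Let $x$ be the data, $z$ the latent variables, and $\theta$ a global parameter in an open set $\Theta\subset\mathbb R^d$ with prior density $\pi$. The variable $z$ ranges over an arbitrary $\sigma$-finite measure space. We abbreviate the joint density $\pi(\theta)p(x,z\mid\theta)$ to $p(\theta,z)$, set it to zero off $\Theta$, and assume that its integral $p(x)$ is finite. The exact posterior is $\Pi(\cdot\mid x)$.

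Split $\theta$ into blocks $\theta_1,\dots,\theta_K$. The mean-field family $\mathcal Q$ consists of all densities
$$Q(\theta,z)=q(\theta)\,r(z),\qquad q(\theta)=\textstyle\prod_{b=1}^Kq_b(\theta_b).$$
VB maximizes the evidence lower bound $\mathrm{ELBO}(Q)=\mathbb E_Q\log(p/Q)$ over $\mathcal Q$.

For $0<\tau\le1$ and $\gamma\ge0$, call $Q=q\otimes r$ *$(\tau,\gamma)$-optimal* if
$$\mathrm{ELBO}(\tilde q\otimes\tilde r)\le\mathrm{ELBO}(Q)+\gamma\quad\text{whenever }\tilde q\otimes\tilde r\in\mathcal Q\text{ and }\|\tilde q-q\|_{\rm TV}\le\tau.$$
Thus $\tau=1$ describes a global optimum, and $\tau<1$ a local optimum of the ELBO profiled over $r$. A *VB posterior* is the $\theta$-marginal $q_n^*$ of a $(1,\gamma_n)$-optimal $Q$, where $\gamma_n\to0$.

If $p(z\mid x,\theta)$ factorizes over $z_1,\dots,z_n$, replacing $r$ by the product of its marginals cannot lower the ELBO. Our results then apply to the fully factorized family as well.

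### 1.1 Main ideas

**The complete-data information.** Write $A'$ for the block-diagonal part of a matrix $A$. Theorem 5 of Wang and Blei (2019) states that the rescaled VB posterior approaches $\mathcal N(\Delta_n,V'^{-1})$. Here $\Delta_n$ and $V$ come from a local asymptotic normality (LAN) expansion of the variational log likelihood
$$M_n(\theta)=\sup_r\mathbb E_r\log\{p(x,z\mid\theta)/r(z)\}.$$
In $M_n$ the factor $r$ follows $\theta$, whereas VB uses one $r$ for all $\theta$. The curvature that determines $q$ is therefore the complete-data information $J$, and we place our assumptions on the complete data.

**The adjusted posterior.** Define
$$v(\theta)=\det\{J'(\theta)/2\pi\}^{1/2},\qquad\Psi(\theta)=\frac{\pi(\theta)\,p(x\mid\theta)}{v(\theta)}.$$
We show that VB finds the highest peak of $\Psi$ and places a normal distribution with precision $J'$ there. The peak itself need not look normal.

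**Results.**

- Theorem 4 is a finite-sample normal approximation for global optima, and for local optima whose ELBO is not too far below the maximum.
- Theorem 5 is the main theorem. It gives asymptotic normality with no assumption on the observed model.
- Theorem 7 transfers a Bernstein–von Mises theorem for the exact posterior to VB, given LAN of the complete log likelihood. It needs no independence, derivatives or moments.
- Theorem 8 treats arbitrary restricted families for $r$. Under its curvature condition, the limit stated by Wang and Blei holds exactly when $J=V$.

**Related work.** Two lines of work are closest to ours. The first proves normal limits for VB. Wang and Titterington (2004) obtained the complete-data covariance in conjugate i.i.d. exponential families. Han and Yang (2019) proved the limit with precision $J'$ in regular i.i.d. models, and Zhang and Yang (2024) allowed misspecification. That covariance formula is theirs. The last two papers give Kullback–Leibler bounds. They assume i.i.d. pairs $(x_i,z_i)$, three derivatives with moment envelopes, an identified parameter and nonsingular observed information. Katsevich and Rigollet (2024), Sheng et al. (2025) and Yan et al. (2025) study growing dimension, again with nondegenerate curvature. To our knowledge, no earlier theorem gives the normal limit and its center for an arbitrary observed model.

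The second line concerns singular models. Watanabe and Watanabe (2006) and Fujimaki and Hayashi (2012) expand the complete-data marginal likelihood to approximate the free energy, and we share this starting point. Pham et al. (2026) derive detailed VB limits for overfitted i.i.d. exponential-family mixtures. They include regimes with emptied components, which we do not cover.

The criterion $\Psi$ is a complete-data analogue of that of Wallace and Freeman (1987). Using the optimality of a single factor to control its tails follows Han and Yang (2019). Our likelihood-ratio and contiguity steps are the classical ones of Schwartz (1965) and van der Vaart (1998, Chapter 10).

**This paper.** Section 2 relates the ELBO to the complete-data posterior. Section 3 contains the theorems, and Section 4 applies them. Section 5 gives two exact examples, and Section 6 discusses limitations. Full proofs are in the appendix.

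## 2 The complete-data posterior

Fix the data, and write $|u|_A^2=u^\top Au$. Let $J(\theta)$ be a measurable field of positive definite matrices, and let $0<\varepsilon\le1/2$ and $R\ge1$.

**Definition.** A value $z$ is *regular* if there are $\mu_z\in\mathbb R^d$, $w_z>0$ and a positive definite $J_z$ with the following property. Every $\theta$ with $\rho(\theta,z):=|\theta-\mu_z|_{J_z}\le R$ lies in $\Theta$ and satisfies
$$\big|\log p(\theta,z)-\log w_z+\tfrac12\rho(\theta,z)^2\big|\le\varepsilon,\qquad e^{-\varepsilon}J(\theta)\preceq J_z\preceq e^{\varepsilon}J(\theta).\tag{1}$$

Fix a measurable set of regular values, with $\mu_z,w_z,J_z$ measurable, and put $\rho=\infty$ for all other $z$. Write $p(S)=\iint_Sp$. We use the following quantities and assume $W>0$.

| Name | Definition |
|---|---|
| Regular region | $G=\{(\theta,z):\rho\le R\}$ |
| Regular part of $\Psi$ | $\Psi_0(\theta)=v(\theta)^{-1}\int1_G\,p(\theta,z)\,dz$ |
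| Peak height | $W=\sup_\theta\Psi_0(\theta)$ |
| Relative irregular mass | $\beta=p(G^c)/W$ |
| Regularity level | $L=\min\{R^2,\log(1/\beta)\}$ |

Nothing is assumed about $p$ on $G^c$ beyond its mass. In particular it may vanish there. By definition $\Psi_0\le\Psi$ and $\int(\Psi-\Psi_0)v\,d\theta=\beta W$, so
$$\int(\Psi-W)_+\,v\,d\theta\le\beta W.\tag{2}$$

In Lemmas 1–3 and Theorem 4, the constants $c,C>0$ depend only on $d$. They do not depend on the scale or conditioning of $J$.

**Lemma 1.** *$W$ is finite, and $\int1_G\,p(\theta,z)\,e^{\rho^2/4}\,dz\le CWv(\theta)$ for every $\theta\in\Theta$.*

**Lemma 2.** *For every $Q\in\mathcal Q$ and measurable $F\subset G$,*
$$\mathbb E_Q\Big[1_F\log\frac p{WQ}\Big]\le C-\tfrac18\mathbb E_Q[1_F\rho^2].$$
*Consequently,*
$$\mathrm{ELBO}(Q)-\log W\le C-\tfrac18\mathbb E_Q[1_F\rho^2]+Q(F^c)\log\frac{p(F^c)}W.\tag{3}$$

**Lemma 3.** *Let $Q=q\otimes r\in\mathcal Q$, where $q$ has bounded support and mean $m$. Suppose $Q(G)=1$ and $\rho(m,z)\le R$ for $r$-almost every $z$. Put $H=(\mathbb E_rJ_z)'$. Then*
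$$\big|\mathrm{ELBO}(Q)-\Phi(m,r)+\mathrm{KL}\big(q\,\|\,\mathcal N(m,H^{-1})\big)\big|\le C\varepsilon,$$
*where $\Phi(m,r)=\mathbb E_r\log\dfrac{p(m,z)}{v(m)r(z)}\le\log\Psi_0(m)$.*

*Proof sketch of Lemmas 1–3.* Lemma 1 follows by averaging $\Psi_0\le W$ against a wide Gaussian kernel. For Lemma 2, we bound $p/Q$ by a product with one term for each factor of $Q$, each with bounded expectation. Lemma 3 is a Gaussian calculation. See Appendix A. ∎

The benchmark in (3) is the peak height $W$. In a singular model this can be much smaller than the evidence $p(x)$, and the difference is what lets us dispense with regularity of the observed model.

## 3 Asymptotic normality of variational Bayes

### 3.1 Global and local optima of the ELBO

**Theorem 4.** *There are $c,C>0$, depending only on $d$, such that the following holds whenever*
$$\eta:=C\tau^{-2}(\varepsilon+\gamma+e^{-cL})\le\tfrac12.$$

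1. *$|\sup_{\mathcal Q}\mathrm{ELBO}-\log W|\le\eta$.*
2. *Let $Q=q\otimes r$ be $(\tau,\gamma)$-optimal, with $\mathrm{ELBO}(Q)\ge\sup_{\mathcal Q}\mathrm{ELBO}-cL$. Then for some $m\in\Theta$,*
$$\big\|q-\mathcal N(m,J'(m)^{-1})\big\|_{\rm TV}^2\le\eta,\qquad\log\Psi_0(m)\ge\mathrm{ELBO}(Q)-\eta.$$
3. *If $\tau=1$, the condition on $\mathrm{ELBO}(Q)$ is automatic. In that case $\Psi_0(\theta)\ge(1-\eta-Cs)W$ whenever $|\theta-m|_{J(m)}\le s\le1$. Moreover, for every set $S$ with $\beta+p(S)/W<1$,*
$$Q(S)\le\frac C{-\log\{\beta+p(S)/W\}}.\tag{4}$$

*Proof sketch of Theorem 4.* By Lemma 2, $\theta$ is usually near $\mu_z$ under $Q$. Since the two are independent, both must be near one fixed point. Optimality of each factor then shows that conditioning $Q$ on a rectangle inside $G$ costs almost nothing. Lemma 3 applies on that rectangle. See Appendix B. ∎

Part 3 and (2) give the sense in which $m$ maximizes $\Psi$. The function $\Psi$ nearly reaches the level $W$ throughout a neighborhood of $m$, and it has negligible mass above that level.

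### 3.2 The VB posterior

Let the complete data $y$ have law $P_\theta$, with density $f_n(y\mid\theta)$ on a standard Borel space. An *observation mechanism* is any Markov kernel, free of $\theta$, that maps $y$ to data $x$ in a standard Borel space. It may hide labels, censor, aggregate, add noise or reveal nothing. VB treats $y$ as the latent variable. The usual setting is the mechanism $y=(x,z)\mapsto x$.

Regularity of $y$ is a property of the function $\theta\mapsto\pi(\theta)f_n(y\mid\theta)$. It does not involve the mechanism.

**Assumption 1 (Complete-data regularity).** We have $\pi(\theta_0)>0$. There are $J_n(\cdot)$, $\varepsilon_n\to0$, $R_n\to\infty$ and sets of regular $y$ such that
$$a_n:=P_{\theta_0}\{\rho(\theta_0,y)>R_n\}\to0,\qquad b_n:=v_n(\theta_0)\int P_\theta\{\rho(\theta,y)>R_n\}\,\pi(\theta)\,d\theta\to0.$$

When $J_n=nI$, the second condition asks that the complete-data normal approximation fail with prior-averaged probability $o(n^{-d/2})$. Section 5.2 shows that $O(n^{-d/2})$ is not enough.

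**Theorem 5 (Variational Bernstein–von Mises theorem for arbitrary observed models).** *Under Assumption 1, there are centers $m_n$ such that parts 1 and 2 hold in $P_{\theta_0}$-probability, uniformly over observation mechanisms.*

1. *The VB posterior is asymptotically normal:*
$$\big\|q_n^*-\mathcal N(m_n,J_n'(m_n)^{-1})\big\|_{\rm TV}\to0.$$
*So is every $(\tau,\gamma_n)$-optimal sequence, around its own center, if $\tau$ is fixed and its ELBO is within $O(1)$ of the supremum.*
2. *The center asymptotically maximizes $\Psi$. That is, $\Psi(m_n)\ge(1-o_P(1))\Psi(\theta_0)$, and for every $s>0$,*
$$\int1\{\Psi(\theta)>(1+s)\Psi(m_n)\}\,v_n(\theta)\,d\theta\to0.$$
3. *The VB posterior is consistent whenever tests exist. If sets $B_n\subset\Theta$ and tests $\phi_n(x)$ satisfy $P_{\theta_0}\phi_n\to0$ and $v_n(\theta_0)\int_{B_n}P_\theta(1-\phi_n)\,\pi(\theta)\,d\theta\to0$, then $q_n^*(B_n)\to0$ in probability.*

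*Proof sketch of Theorem 5.* The peak $W$ is at least about $\Psi(\theta_0)$. Under $P_{\theta_0}$, the mean of $p(G^c)/\Psi(\theta_0)$ is at most $b_n/\pi(\theta_0)$ for every mechanism. So $\beta\to0$, and Theorem 4 applies. See Appendix C. ∎

The measure $v_n\,d\theta$ gives volume of order one to a VB credible ellipsoid. Part 2 is therefore a statement at the resolution of VB itself.

The next proposition reduces Assumption 1 to routine tail bounds.

**Proposition 6.** *Let $\ell=\log\pi+\log f_n(y\mid\cdot)$ be $C^3$ on $\Theta$. Let $I(\theta)$ be continuous and positive definite, $\tilde\theta(y)$ an estimator, and $0<a<1/26$. Consider the event that the ball $B$ of radius $n^{-1/3}$ around $\theta$ lies in $\Theta$, that $I$ is $n^a$-Lipschitz on $B$, that $I(\theta)$ has eigenvalues in $[n^{-a},n^a]$, and that*
$$|\tilde\theta-\theta|\le n^{a-1/2},\qquad|\nabla\ell(\theta)|\vee\|\nabla^2\ell(\theta)+nI(\theta)\|\le n^{1/2+a},\qquad\sup_B\|\nabla^3\ell\|\le n^{1+a}.$$
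*Suppose this event has probability $1-o(n^{-d/2})$ when $\theta\sim\pi$ and $y\sim P_\theta$, and probability $1-o(1)$ when $\theta=\theta_0$. Then Assumption 1 holds with $J_n=nI$.*

*Proof sketch of Proposition 6.* Take $\mu_y$ to be one scoring step from $\tilde\theta$, and expand. See Appendix C. ∎

### 3.3 The LAN condition of the complete log likelihood

If the exact posterior contracts at the complete-data rate, no rate is needed for the failure probability. Let $\delta_n\to0$ be invertible diagonal matrices, and put $h=\delta_n^{-1}(\theta-\theta_0)$. Write $q_h^*$ for the VB posterior of $h$.

In this subsection and the next, the data may have any law, and $\pi$ is continuous and positive at $\theta_0$. Given a positive definite $J$ and statistics $S_n(x,z)$, let
$$e_{n,T}=\sup_{|h|_J\le T}\Big|\log\frac{p(x,z\mid\theta_0+\delta_nh)}{p(x,z\mid\theta_0)}-h^\top S_n+\tfrac12|h|_J^2\Big|,$$
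with $e_{n,T}=\infty$ if the denominator vanishes.

**Theorem 7.** *Suppose that, in probability,*

- *(i) $\Pi(|h|>T_n\mid x)\to0$ for every $T_n\to\infty$;*
- *(ii) $\Pi(e_{n,T}>s\mid x)\to0$ for all $T,s>0$.*

*Then the following hold in probability.*

1. *$\|q_h^*-\mathcal N(m_n,J'^{-1})\|_{\rm TV}\to0$ for some $m_n=O_P(1)$.*
2. *If the exact posterior of $h$ is within $o_P(1)$ of $\mathcal N(\Delta_n,V^{-1})$ in total variation, we may take $m_n=\Delta_n$. Moreover, $\inf_{\mathcal Q}\mathrm{KL}(Q\,\|\,\Pi(\cdot\mid x))\to\frac12\log(\det J'/\det V)$.*
3. *If in addition $\gamma_n=0$ and $\mathbb E_\Pi[|h|^2\mid x]=O_P(1)$, the VB estimate satisfies $\mathbb E_{q^*}h-\Delta_n\to0$.*

*In a well-specified model, (ii) follows from (i) if, under $(x,z)\sim P_{\theta_0}$, we have $e_{n,T}\to0$ in probability for each $T$ and $S_n\Rightarrow\mathcal N(0,J)$.*

*Proof sketch of Theorem 7.* Condition (i) keeps $W/p(x)$ away from zero, so (ii) gives $\beta\to0$. Under the hypothesis of part 2, the highest peak of $\Psi$ is at $\Delta_n$. See Appendix D. ∎

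### 3.4 Restricted local families

Now confine $r$ to an arbitrary family $\mathcal R_n$, both in VB and in $M_n$. Write $M_n(\theta,r)=\mathbb E_r\log\{p(x,z\mid\theta)/r(z)\}$, so that $M_n(\theta)=\sup_{\mathcal R_n}M_n(\theta,r)$. The *VB ideal* of Wang and Blei is $\pi^*(\theta\mid x)\propto\pi(\theta)e^{M_n(\theta)}$. Let $\mathcal R_n(T)$ contain those $r$ for which $M_n(\theta,r)\ge M_n(\theta)-T$ at some point with $|h|\le T$.

**Theorem 8.** *Suppose that, in probability and for every $T$,*

- *(i) $\pi^*(|h|>T_n\mid x)\to0$ for every $T_n\to\infty$;*
- *(ii) $M_n(\theta_0+\delta_nh)-M_n(\theta_0)-h^\top V\Delta_n+\frac12|h|_V^2\to0$ uniformly on $|h|\le T$, where $V$ is positive definite and $\Delta_n=O_P(1)$;*
- *(iii) for a fixed symmetric $J$, the uniform distance on $|h|\le T$ from $M_n(\theta_0+\delta_nh,r)+\frac12h^\top Jh$ to the affine functions tends to zero, uniformly over $r\in\mathcal R_n(T)$.*

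*Then $J\succeq V$ and $\|q_h^*-\mathcal N(\Delta_n,J'^{-1})\|_{\rm TV}\to0$ in probability. This limit equals $\mathcal N(\Delta_n,V'^{-1})$ if and only if $J=V$.*

Condition (ii) is Wang and Blei's LAN assumption, and (i) is the consequence they draw from testability. Condition (iii) identifies the matrix that their statement omits. Here is one way to check it.

**Proposition 9.** *Let the $x_i$ be i.i.d., $\delta_n=n^{-1/2}$, and $M_n(\theta,r)=\sum_il(\theta,\psi_i;x_i)$, where each local parameter $\psi_i$ ranges over a compact metric space. For $\theta$ near $\theta_0$, suppose $l$ and $\nabla_\theta^2l$ are continuous in $(\theta,\psi)$, and $\|\nabla_\theta^2l\|\le\Lambda(x)$ with $\Lambda$ integrable. If $l(\theta_0,\cdot\,;x)$ has an almost surely unique maximizer $\psi(x)$, then (iii) holds with $J=-\mathbb E\nabla_\theta^2l(\theta_0,\psi(x);x)$.*

*Proof sketch of Theorem 8 and Proposition 9.* Apply Theorem 4 with $r$ held fixed, then compare the resulting peak heights. In Proposition 9, all but a bounded number of the $\psi_i$ are nearly optimal. See Appendix E. ∎

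## 4 Applications

### 4.1 Mixtures and hidden Markov models

Consider two models, each with a nondegenerate Gaussian prior on $\mathbb R^d$.

The first is the location mixture $\sum_j\omega_jg(x-\theta_j)$ with known positive weights. The kernel $g$ is positive and $C^3$, the functions $(\log g)''$ and $(\log g)'''$ are bounded, and $(\log g)'$ has all moments under $g$. Normal, logistic and Student kernels qualify.

The second is a hidden Markov model with finitely many states and outputs and a fixed initial law. The rows of its transition and emission matrices are parametrized by log odds. The factor $r$ is a joint law for the hidden path, as in MacKay (1997).

**Corollary 10.** *In both models, Theorem 5 holds at every $\theta_0\in\mathbb R^d$, with $J_n=nI$ and $I$ the complete-data information per observation.*

*Proof sketch of Corollary 10.* Verify Proposition 6, using class medians and empirical log odds as estimators. See Appendix F. ∎

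This includes coinciding mixture components and indistinguishable hidden states, where the observed information is singular. It requires no quotient by label permutations.

### 4.2 Independent data without smoothness

**Corollary 11.** *Let $(x_i,z_i)$ be i.i.d. from a model that is differentiable in quadratic mean at $\theta_0$, with information $J$. Suppose $\log p(x_i,z_i\mid\theta)$ is Lipschitz near $\theta_0$, with a square-integrable Lipschitz constant. Suppose the observed information $V$ is nonsingular and the prior is continuous and positive at $\theta_0$. Finally, suppose that for each $s>0$ the observed data admit uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge s$. Then, with $\delta_n=n^{-1/2}$ and $\dot\ell$ the observed score,*
$$\Big\|q_h^*-\mathcal N\Big(V^{-1}n^{-1/2}\textstyle\sum_i\dot\ell(x_i),\,J'^{-1}\Big)\Big\|_{\rm TV}\to0\quad\text{in probability}.$$

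*Proof sketch of Corollary 11.* Classical results give the hypotheses of Theorem 7. See Appendix F. ∎

This is the limit of Han and Yang (2019), in total variation, without second or third derivatives.

### 4.3 Semiparametric models

Let $z$ be an infinite-dimensional nuisance parameter, independent of $\theta$ under the prior. Take its prior as the reference measure.

**Corollary 12.** *Suppose the exact posterior of $h=\sqrt n(\theta-\theta_0)$ is within $o_P(1)$ of $\mathcal N(\Delta_n,V^{-1})$ in total variation, with $\Delta_n=O_P(1)$ and $\pi$ continuous and positive at $\theta_0$. Suppose there are sets $\mathcal Z_n$ with $\Pi(\mathcal Z_n\mid x)\to1$ and a positive definite $J$ such that, for every $T$,*
$$\sup_{z\in\mathcal Z_n,\,|h|\le T}\big\|n^{-1}\nabla_\theta^2\log p(x\mid\theta,z)+J\big\|\to0\quad\text{in probability}.$$
*Then $\|q_h^*-\mathcal N(\Delta_n,J'^{-1})\|_{\rm TV}\to0$ in probability.*

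*Proof of Corollary 12.* The first hypothesis gives condition (i) of Theorem 7, and Taylor's theorem gives (ii). ∎

Conditions for the first hypothesis are given, for example, by Bickel and Kleijn (2012). VB then keeps the efficient center but reports the precision that would apply if the nuisance were known.

## 5 Two exact examples

### 5.1 The curvature of the variational log likelihood gives the wrong variance

Let $x_{ij}=\theta+z_i+e_{ij}$ for $i\le n$ and $j\le k$. The $z_i$ and $e_{ij}$ are independent standard normal, and the prior is $\mathcal N(0,1)$. For any $r$, the optimal $q$ is normal with precision $1+nk$. On the other hand, $M_n$ is the exact log likelihood, with curvature $nk/(k+1)$.

For $k=1$ the model satisfies Assumption 1 of Wang and Blei (2019). Their Theorem 5 gives variance about $2/n$, whereas the VB variance is $1/(n+1)$. The discrepancy arises in the proof of their Lemma 4, which treats a second derivative of order $n$ as bounded. If $k\to\infty$, even the rates differ.

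### 5.2 The order in Assumption 1 is sharp

Let $\pi(\theta)=e^{-|\theta|}/2$. With probability $\alpha_n=A/\sqrt n$ the complete datum is a blank symbol $*$, and otherwise $y\sim\mathcal N(\theta,1/n)$. Every real $y$ is regular with $J_n=n$, $R_n=\log n$ and $\varepsilon_n=R_n/\sqrt n$. Thus $a_n\to0$ and $b_n\to A/\sqrt{2\pi}$.

Let the mechanism reveal nothing. Then $\alpha_n/W\to2A/\sqrt{2\pi}$, and the choice $q=\pi$, $r=\delta_*$ has ELBO $\log\alpha_n$.

Now suppose $q$ is within $o(1)$ of some $\mathcal N(m,1/n)$, so that $\mathrm{KL}(q\|\pi)\to\infty$. Split $\mathbb E_Q\log\{p/(WQ)\}$ over three sets.

- The set $G$ contributes at most $C$, by Lemma 2.
- The set $\{y=*\}$ contributes at most $(\alpha_n/W)e^{-\mathrm{KL}(q\|\pi)}\to0$.
- The remainder has $p$-mass $o(W)$ and contributes at most $o(1)$.

The last two bounds use $\log u\le u$. For a large fixed $A$, such a $q$ falls short of the optimum by a positive constant. So Theorem 5 fails if $b_n\to0$ is weakened to $b_n=O(1)$.

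## 6 Discussion

Regularity of the complete data suffices for asymptotic normality of mean-field VB. The observed data determine where the normal distribution is placed. As a consequence, a narrow normal VB posterior is no evidence that the parameter is identified.

Several questions remain. We keep $d$ fixed, leave the factors $q_b$ free in form, and work in total variation. We do not claim that the rate in Theorem 4 is optimal. Our result on local optima does not reach those more than $cL$ below the maximum. Finally, priors that put substantial mass where the complete-data model degenerates, such as sparse Dirichlet priors on mixture weights, can violate Assumption 1.

# Appendix

In Appendices A and B, $c$ and $C$ depend only on $d$ and may change from line to line. Probabilities are outer probabilities where needed.

## A Proof of Lemmas 1–3

**Lemma 1.** Fix $\theta$, and let $z$ satisfy $\rho=\rho(\theta,z)\le R$. The ellipsoid $U_z=\{\vartheta:\rho(\vartheta,z)\le1\}$ has volume at least $c\det J(\theta)^{-1/2}$, and $p(\vartheta,z)\ge w_z/e$ on it. Fischer's inequality $\det J\le\det J'$ gives
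$$\int p(\vartheta,z)\,d\vartheta\ge c\,p(\theta,z)/v(\theta).$$
Integrating over these $z$ shows $W\le Cp(x)<\infty$.

Let $N=\{\vartheta\in\Theta:J(\vartheta)\preceq4J(\theta)\}$ and $k(\vartheta)=\exp(-|\vartheta-\theta|^2_{J(\theta)}/16)$. On $N$ we have $v(\vartheta)\le2^dv(\theta)$, so
$$\int_Nk\,v\,\Psi_0\,d\vartheta\le CWv(\theta)\det J(\theta)^{-1/2}.$$
For $z$ as above, (1) gives $U_z\subset N$. It also gives $|\vartheta-\theta|^2_{J(\theta)}\le2(\rho+1)^2\le4\rho^2+4$ on $U_z$. By Tonelli's theorem, the left side of the display is at least
$$c\det J(\theta)^{-1/2}\int1_G\,w_ze^{-\rho^2/4}\,dz.$$
The lemma follows, since $pe^{\rho^2/4}\le2w_ze^{-\rho^2/4}$ on $G$. ∎

**Lemma 2.** On $G$, define
$$A_0=\frac{p(\theta,z)e^{\rho^2/4}}{Wv(\theta)r(z)},\qquad A_b=\frac{\det(J_{z,bb})^{1/2}e^{-\rho^2/(8K)}}{q_b(\theta_b)}\quad(1\le b\le K).$$
By (1), $p/(WQ)\le Ce^{-\rho^2/8}\prod_{b=0}^KA_b$.

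Integrating over $z$ first and using Lemma 1 gives $\mathbb E_Q[1_GA_0]\le C$. For $b\ge1$, integrate over $\theta_b$ first. As a function of $\theta_b$, $\rho^2$ is a nonnegative quadratic with Hessian $2J_{z,bb}$. Hence $\mathbb E_Q[1_GA_b]\le(8\pi K)^{d/2}$. Take logarithms and use $\log A_b\le A_b$ to obtain the first claim.

Let $u=Q(F^c)$. By Jensen's inequality, $F^c$ contributes at most $u\log\{p(F^c)/(Wu)\}$. Since $-u\log u\le1$, (3) follows. ∎

**Lemma 3.** The covariance $\Sigma$ of $q$ is block diagonal. Hence $\mathbb E_Q\rho^2=\mathbb E_r\rho(m,z)^2+\operatorname{tr}(H\Sigma)$. Applying (1) at $\theta$ and at $m$ shows that, within $2\varepsilon$,
$$\mathrm{ELBO}(Q)=\mathbb E_r\log\frac{p(m,z)}{r(z)}-\mathbb E_q\log q-\tfrac12\operatorname{tr}(H\Sigma).$$
Each of the three terms is less than $+\infty$, so the sum is well defined. The last two equal $-\mathrm{KL}(q\|\mathcal N(m,H^{-1}))-\frac12\log\det(H/2\pi)$. By (1), $\frac12\log\det(H/2\pi)$ is within $d\varepsilon/2$ of $\log v(m)$. The bound $\Phi\le\log\Psi_0(m)$ is Jensen's inequality. ∎

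## B Proof of Theorem 4

Rescale $p$ so that $W=1$. Write $D=-\mathrm{ELBO}$ and $D^*=\inf_{\mathcal Q}D$. By taking the constant in $\eta$ large, we may assume that $\varepsilon$ and $\gamma$ are small and that $L$ is large.

Taking $F=G$ in (3) gives
$$D(Q)\ge\tfrac18\mathbb E_Q[\rho^2\wedge L]-C\qquad\text{for all }Q\in\mathcal Q.\tag{5}$$
For a finite partition into cells $A_i$, direct calculation gives
$$\sum_iQ(A_i)\{D(Q(\cdot\mid A_i))-D(Q)\}=-\sum_iQ(A_i)\log Q(A_i).\tag{6}$$
Conditioning on a rectangle preserves membership in $\mathcal Q$.

**Step 1: a lower bound for the optimal ELBO.** For block-diagonal $H$, let $g_{m,H}$ be $\mathcal N(m,H^{-1})$ conditioned on $|\theta_b-m_b|_{H_{bb}}\le R/(4K)$ for every $b$. This is a product law with mean $m$, and
$$\mathrm{KL}\big(g_{m,H}\,\|\,\mathcal N(m,H^{-1})\big)\le Ce^{-cR^2}.\tag{7}$$
Choose $m$ with $\Psi_0(m)\ge1-\varepsilon$. Let $r(z)\propto p(m,z)1\{\rho(m,z)\le R/2\}$ and $H=(\mathbb E_rJ_z)'$. Lemma 1 gives
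$$e^{\Phi(m,r)}\ge\Psi_0(m)-Ce^{-R^2/16}.$$
For $r$-almost every $z$ we have $J_{z,bb}\preceq4H_{bb}$. So under $g_{m,H}$, each block is within $R/(2K)$ of $m_b$ in the $J_z$-norm, and $g_{m,H}\otimes r$ is carried by $G$. Lemma 3 and (7) give
$$D^*\le C(\varepsilon+e^{-cL})\le1.\tag{8}$$

**Step 2: a point near which all factors concentrate.** Let $Q$ be $(\tau,\gamma)$-optimal with $D(Q)\le D^*+c_1L$. The small constant $c_1$ is fixed below. Put $t=\sqrt L/(6K)$ and $T=t/(24K)$. By (5) and (8), if $c_1$ is small and $L$ is large,
$$Q(\rho>T)\le8(C+c_1L)/T^2<1/(2K+3).$$

Regard $z$ as coordinate $0$. For $0\le b\le K$, let $s_b(\theta,z)$ be the probability that $\rho>T$ after coordinate $b$ is redrawn from its factor. Then $\mathbb E_Qs_b=Q(\rho>T)$. By Markov's inequality and a union bound, there is a point $(\theta^\circ,z^\circ)$ at which $\rho\le T$ and every $s_b\le1/2$. Define
$$X_0=\rho(\theta^\circ,z),\qquad X_b=|\theta_b-\theta_b^\circ|_{J(\theta^\circ)_{bb}}\quad(b\ge1).$$
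These variables are independent under $Q$. By the triangle inequality and (1), $Q(X_b\le3T)\ge1/2$ for every $b$. We claim:

- (a) If all $X_b\le t$, then $\rho\le R/2$.
- (b) If one $X_b>t$ and all the others are at most $3T$, then $\rho\ge t/4$.

When $X_0\le R$, the norms of $J_z$ and $J(\theta^\circ)$ agree within a factor $\sqrt2$. In case (a) this gives $\rho\le3Kt\le R/2$. In case (b) with $b\ge1$ it gives $\rho\ge t/2-6KT=t/4$.

For case (b) with $b=0$, suppose $\rho(\theta,z)<t/4$. We also have $\rho(\theta,z^\circ)\le T+6KT\le R$. Three uses of (1) give
$$J_z\preceq e^\varepsilon J(\theta)\preceq e^{2\varepsilon}J_{z^\circ}\preceq4J(\theta^\circ).$$
Then $X_0\le t/4+6KT<t$, a contradiction.

**Step 3: tails of the factors.** Let $u_b=Q(X_b>t)\le1/2$, and suppose $u_b>0$. Let $Q_b^+$ and $Q_b^-$ be $Q$ conditioned on $X_b>t$ and on $X_b\le t$. By (b) and independence, $Q_b^+(\rho\ge t/4)\ge2^{-K}$. So (5) gives $D(Q_b^+)\ge c_2L-C$, where $c_2>0$ does not depend on $c_1$. Taking $c_1\le c_2/4$, we obtain
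$$D(Q_b^+)-D(Q)\ge c_2L/2.$$

The law $(1-\tau)Q+\tau Q_b^-$ belongs to $\mathcal Q$, because only one factor changes. It is within $\tau$ of $Q$. Optimality and convexity of $D$ give $D(Q_b^-)-D(Q)\ge-\gamma/\tau$.

Write $\mathrm{ent}$ for the binary entropy. By (6),
$$\mathrm{ent}(u_b)\ge u_bc_2L/2-\gamma/\tau.$$
For every $\lambda>0$ we also have $\mathrm{ent}(u)\le\lambda u+e^{-\lambda}$. Taking $\lambda=c_2L/4$ yields
$$Lu_b+\mathrm{ent}(u_b)\le C\xi,\qquad\xi:=\gamma/\tau+e^{-cL}.\tag{9}$$
This is trivial when $u_b=0$. Since $\eta\le1/2$, we may also assume $\sum_bu_b\le\tau/2$.

**Step 4: conditioning on a rectangle.** Let $A=\{X_b\le t\text{ for all }b\}$ and $\bar Q=Q(\cdot\mid A)=\bar q\otimes\bar r$. Apply (6) to the rectangles generated by the events $\{X_b\le t\}$. The right side is $\sum_b\mathrm{ent}(u_b)$. Every conditional law has $D\ge D^*\ge D(Q)-c_1L$. Therefore
$$Q(A)\{D(\bar Q)-D(Q)\}\le\sum_b\{\mathrm{ent}(u_b)+c_1Lu_b\}.$$
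Since $Q(A)\ge2^{-K-1}$, (9) gives $D(\bar Q)\le D(Q)+C\xi$.

**Step 5: the normal shape.** Let $m$ be the mean of $\bar q$. Put $H=(\mathbb E_{\bar r}J_z)'$ and $\kappa=\mathrm{KL}(\bar q\|\mathcal N(m,H^{-1}))$. By (a) and convexity, $\bar Q(G)=1$ and $\rho(m,z)\le R/2$ for $\bar r$-almost every $z$. Lemma 3 gives
$$\kappa-\Phi(m,\bar r)\le D(Q)+C(\varepsilon+\xi).\tag{10}$$
In particular, $\log\Psi_0(m)\ge\mathrm{ELBO}(Q)-C(\varepsilon+\xi)$.

Let $\alpha=\tau/(2K)$ and $\tilde q_b=(1-\alpha)\bar q_b+\alpha(g_{m,H})_b$. The product $\tilde q$ has mean $m$, and $\|\tilde q-q\|_{\rm TV}\le K\alpha+\sum_bu_b\le\tau$.

In the $J_z$-norm, each block is within $3t\le R/(2K)$ of $m_b$ under $\bar q_b$, and within $R/(2K)$ under $(g_{m,H})_b$. So $\tilde q\otimes\bar r$ is carried by $G$. Optimality, Lemma 3, blockwise convexity of KL and (7) give
$$D(Q)-\gamma\le(1-\alpha)\kappa-\Phi(m,\bar r)+C(\varepsilon+e^{-cL}).$$
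Together with (10), this yields $\kappa\le C(\varepsilon+\xi)/\tau$.

By Pinsker's inequality and $e^{-\varepsilon}J'(m)\preceq H\preceq e^\varepsilon J'(m)$,
$$\big\|q-\mathcal N(m,J'(m)^{-1})\big\|_{\rm TV}\le\sum_bu_b+\sqrt{\kappa/2}+C\varepsilon.$$
This proves part 2.

Apply (10) with $\tau=1$ and $\gamma\downarrow0$, and use $\Psi_0\le1$. This gives $D^*\ge-C(\varepsilon+e^{-cL})$. With (8), it proves part 1.

**Step 6: global optima.** Let $\tau=1$. Then $D(Q)\le D^*+\gamma\le D^*+c_1L$. By (8) and (10), $\Psi_0(m)\ge1-C(\varepsilon+\xi)$.

Let $|\theta-m|_{J(m)}\le s\le1$. If $\rho_z:=\rho(m,z)\le R/2$, then $\rho(\theta,z)\le\rho_z+2s\le R$. So (1) gives
$$p(\theta,z)\ge p(m,z)\{1-2\varepsilon-2s(\rho_z+1)\},\qquad v(\theta)\le e^{d\varepsilon}v(m).$$
Integrate over these $z$. By Lemma 1, the integral of $(\rho_z+1)p(m,z)$ is at most $Cv(m)$, and the mass with $R/2<\rho_z\le R$ is at most $Ce^{-R^2/16}v(m)$. Hence $\Psi_0(\theta)\ge1-C(\varepsilon+\xi+s)$.

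Finally, (4) follows from (3) with $F=G\setminus S$, because $D(Q)\le2$. ∎

## C Proof of Theorem 5 and Proposition 6

**Theorem 5.** We may take the measure $\lambda$ dominating the complete data to be a probability measure. Compose it with the mechanism, and disintegrate the result as $\bar\lambda(dx)\lambda_x(dy)$. With $\lambda_x$ as the reference measure for the latent variable,
$$p(\theta,y)=\pi(\theta)f_n(y\mid\theta),\qquad p(x\mid\theta)=\int f_n(y\mid\theta)\,\lambda_x(dy).$$
Under $P_{\theta_0}$, almost surely $p(x)<\infty$ and $p(x\mid\theta_0)>0$.

The ratio $\Psi_0(\theta_0)/\Psi(\theta_0)$ equals $P_{\theta_0}\{\rho(\theta_0,y)\le R_n\mid x\}$, so its mean is $1-a_n$. Also,
$$\mathbb E_{\theta_0}\frac{p(G^c)}{\Psi(\theta_0)}\le\frac{v_n(\theta_0)}{\pi(\theta_0)}\int p(G^c)\,\bar\lambda(dx)=\frac{b_n}{\pi(\theta_0)}.$$
By Markov's inequality, with probability at least $1-2a_n-\sqrt{b_n}/\pi(\theta_0)$,
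$$W\ge\Psi(\theta_0)/2\qquad\text{and}\qquad\beta\le2\sqrt{b_n}.$$
These bounds do not involve the mechanism. On this event $L$ exceeds a deterministic sequence tending to infinity. Theorem 4 now gives part 1.

Theorem 4 also gives $\Psi(m_n)\ge(1-o(1))W\ge(1-o_P(1))\Psi(\theta_0)$. For large $n$, the inequality $\Psi(\theta)>(1+s)\Psi(m_n)$ implies $\Psi(\theta)-W\ge sW/2$. By (2), the set of such $\theta$ has $v_n$-volume at most $2\beta/s$. This proves part 2.

For part 3, let $S=\{\theta\in B_n\}$. The calculation above shows that $(1-\phi_n)p(S)/\Psi(\theta_0)$ has mean tending to zero. Since $\phi_n\to0$ in probability, $p(S)/W\to0$ in probability. Apply (4). ∎

**Proposition 6.** When $\tilde\theta\in\Theta$, set
$$J_y=nI(\tilde\theta),\qquad\mu_y=\tilde\theta+J_y^{-1}\nabla\ell(\tilde\theta),\qquad\log w_y=\ell(\tilde\theta)+\tfrac12|\mu_y-\tilde\theta|_{J_y}^2.$$
Let $R_n=n^{3a}$ and $\varepsilon_n=Cn^{13a-1/2}\to0$. Use the set of $y$ that are regular with these choices. It is measurable by continuity in $\theta$. It suffices to show that, for large $n$, the stated event implies $(\theta,y)\in G$.

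On that event, $I(\tilde\theta)$ has eigenvalues in $[n^{-a}/2,2n^a]$. Let $B_0\subset B$ be the ball of radius $n^{4a-1/2}$ around $\theta$. Then
$$\sup_{B_0}\|\nabla^2\ell+J_y\|=O(n^{1/2+5a}).$$
It follows that $|\nabla\ell(\tilde\theta)|=O(n^{1/2+2a})$ and $|\theta-\mu_y|_{J_y}=O(n^{5a/2})\le R_n$.

The ellipsoid $\{|\vartheta-\mu_y|_{J_y}\le R_n\}$ lies within $O(n^{7a/2-1/2})$ of $\theta$, hence inside $B_0$. Taylor expansion at $\tilde\theta$ bounds the first error in (1) by
$$O(n^{1/2+5a}\,n^{8a-1})=O(n^{13a-1/2}).$$
The Lipschitz and eigenvalue bounds make the second error $O(n^{6a-1/2})$. Finally, $v_n(\theta_0)=O(n^{d/2})$, so $b_n\to0$. ∎

## D Proof of Theorem 7

We first record a shift inequality. Suppose a log probability density is within $\varepsilon$ of $\text{const}-\frac12|h-\mu|_J^2$ on $|h|_J\le T+1$, where $\mu\ne0$. Translating by $\mu/|\mu|_J$ shows that
$$\Pr(|h|_J\le T)\le\exp\big(2\varepsilon+T+\tfrac12-|\mu|_J\big).\tag{11}$$

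**Part 1.** Work in the coordinate $h$, normalize $p$ to be the posterior density, and take $J(h)\equiv J$. By (ii), we can choose $R_n\to\infty$ and $\varepsilon_n\to0$ slowly enough that two things hold. First, $\Pi(e_{n,2R_n}>\varepsilon_n/2\mid x)\to0$. Second, $\log\pi$ varies by at most $\varepsilon_n/2$ on $|h|_J\le2R_n$.

Put $\mu_z=J^{-1}S_n$. Every $z$ with $e_{n,2R_n}\le\varepsilon_n/2$ and $|\mu_z|_J\le R_n/2$ is regular. If only the second inequality fails, (11) gives $\Pi(|h|_J\le R_n/4\mid z,x)\le Ce^{-R_n/4}$. With (i), this shows $\Pi(G^c\mid x)\to0$.

For every $T$,
$$\Pi(G\cap\{|h|\le T\}\mid x)\le vW\operatorname{vol}\{|h|\le T\}.$$
So (i) gives $1/W=O_P(1)$, and hence $\beta\to0$. Theorem 4 gives the normal approximation. Inequality (4) and (i) give $m_n=O_P(1)$.

**Part 2.** The posterior density of $h$ is $v\Psi$. Let $\varphi_n$ be the density of $\mathcal N(\Delta_n,V^{-1})$, with maximum $\bar\varphi=\det(V/2\pi)^{1/2}$. By (2), $\int(\varphi_n-vW)_+\to0$. Therefore $vW\ge\bar\varphi-o_P(1)$.

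Fix a small $s>0$, and average part 3 of Theorem 4 over $|h-m_n|_J\le s$. Since $\varphi_n$ has a fixed Lipschitz constant,
$$(1-Cs-o_P(1))\,vW\le\varphi_n(m_n)+O(s)+o_P(1).$$
As $s$ is arbitrary, both $vW$ and $\varphi_n(m_n)$ tend to $\bar\varphi$. Hence $m_n-\Delta_n\to0$. By part 1 of Theorem 4, the minimal KL divergence is $-\log W+o_P(1)$, which tends to $\log(v/\bar\varphi)$.

**Part 3.** Let $Q$ be an exact optimum, with KL divergence $D=O_P(1)$. For a set $S$ in block $b$, let $u=q_b(S)>0$.

Conditioning on $\theta_b\notin S$ cannot lower the divergence. Conditioning on $\theta_b\in S$ gives divergence at least $-\log\Pi(\theta_b\in S\mid x)$. By (6) and $\mathrm{ent}(u)\le u\log(e/u)$,
$$q_b(S)\le e^{1+D}\,\Pi(\theta_b\in S\mid x).$$
Thus $\mathbb E_q|h|^2=O_P(1)$. By Cauchy–Schwarz, convergence in total variation then implies convergence of the mean.

**The well-specified case.** Fix $T_0$. Let $\bar P_n$ be the law of $(x,z)$ when $\theta$ is drawn from the prior conditioned on $|h|\le T_0$. Under $P_{\theta_0}$, its likelihood ratio converges in law to the average of $\exp(h^\top S-\frac12|h|_J^2)$ over that ball, where $S\sim\mathcal N(0,J)$. The limit is positive and has mean one. By Le Cam's first lemma, $\bar P_n$ and $P_{\theta_0}$ are mutually contiguous.

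Let $N_n=\{e_{n,T}>s\}$. Then $\bar P_n(N_n)\to0$. So $\bar P_n(N_n\mid x)\to0$ in $\bar P_n$-probability, and hence in $P_{\theta_0}$-probability. Finally,
$$\Pi(N_n\mid x)\le\bar P_n(N_n\mid x)+\Pi(|h|>T_0\mid x).$$
Let $T_0\to\infty$ and use (i). ∎

## E Proof of Theorem 8 and Proposition 9

**Theorem 8.** Put
$$f(h,r)=M_n(\theta_0+\delta_nh,r)+\log\pi(\theta_0+\delta_nh)+\text{const},\qquad f^*(h)=\sup_rf(h,r).$$
Choose the constant suitably, and let $R\to\infty$ and $\varepsilon\to0$ slowly with $n$. Then the following hold with probability tending to one.

- On $|h|\le R$, $f^*$ is within $\varepsilon$ of $-\frac12|h-\Delta_n|_V^2$.
- $\int_{|h|>\sqrt R}e^{f^*}\le\varepsilon$. Hence $\int e^{f^*}=O(1)$.
- For every $r\in\mathcal R_n(R)$, $f(\cdot,r)$ is within $\varepsilon$ of a quadratic with Hessian $-J$ on $|h|\le R$.

We may also restrict to bounded $\Delta_n$. The rest of the argument is deterministic.

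Choose $r^\circ$ with $f(\Delta_n,r^\circ)\ge-2\varepsilon$. Then $r^\circ\in\mathcal R_n(R)$. Write its quadratic at $h=\Delta_n+u$ as $a+b^\top u-\frac12u^\top Ju$, where $|a|\le3\varepsilon$. For $|u|\le1$, this is at most $2\varepsilon-\frac12|u|_V^2$.

Adding these inequalities at $u$ and $-u$ and letting $n\to\infty$ gives $J\succeq V$. The same inequalities give $b\to0$. Now pair $r^\circ$ with $\mathcal N(\Delta_n,J'^{-1})$, truncated blockwise at radius $\sqrt R$. With $v=\det(J'/2\pi)^{1/2}$, this shows
$$\sup\mathrm{ELBO}\ge-\log v-o(1).\tag{12}$$

Let $q^*\otimes r^*$ be $\gamma_n$-optimal. By (12) and Jensen's inequality, $\int e^{f(\cdot,r^*)}$ is bounded away from zero. If $r^*\notin\mathcal R_n(R)$, this integral would be $O(e^{-R}+\varepsilon)$. So $r^*\in\mathcal R_n(R)$, and on $|h|\le R$ the function $f(h,r^*)$ is within $\varepsilon$ of some $a^*-\frac12|h-\mu|_J^2$.

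All but $\varepsilon$ of the mass of $e^{f(\cdot,r^*)}$ lies in $|h|\le\sqrt R$. Thus $a^*$ is bounded below, and (11) gives $|\mu|=O(\sqrt R)$.

We can therefore apply Theorem 4 to $e^{f(\cdot,r^*)}$, with a one-point latent space, a radius proportional to $R$, and $\beta\to0$. It gives
$$\mathrm{ELBO}(q^*\otimes r^*)=a^*-\log v+o(1),\qquad\|q_h^*-\mathcal N(m,J'^{-1})\|_{\rm TV}\to0,\qquad m-\mu\to0.$$
By (12) and $f\le f^*$,
$$-o(1)\le a^*\le2\varepsilon-\tfrac12|\mu-\Delta_n|_V^2.$$
Hence $\mu-\Delta_n\to0$.

Finally, if $J'=V'$, then $J-V$ is positive semidefinite with zero diagonal, so $J=V$. ∎

**Proposition 9.** Let $\omega_s(x)$ be the supremum of
$$\|\nabla_\theta^2l(\theta,\psi;x)-\nabla_\theta^2l(\theta_0,\psi(x);x)\|$$
over $|\theta-\theta_0|\le s$ and over those $\psi$ that maximize $l(\vartheta,\cdot\,;x)$ to within $s$ for some $|\vartheta-\theta_0|\le s$. Compactness, continuity and uniqueness give $\omega_s(x)\downarrow0$ almost surely as $s\downarrow0$. By dominated convergence, $\mathbb E\omega_s\to0$.

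If $r\in\mathcal R_n(T)$ and $n$ is large, all but at most $T/s$ of its coordinates $\psi_i$ are of this nearly maximizing kind. So, uniformly over such $r$ and over $|h|\le T$,
$$\|n^{-1}\nabla_\theta^2M_n(\theta,r)+J\|\le\frac1n\sum_i\omega_s(x_i)+\frac{2T}{sn}\max_i\Lambda(x_i)+o_P(1)=\mathbb E\omega_s+o_P(1).$$
Let $s\downarrow0$ and apply Taylor's theorem. ∎

## F Proof of Corollaries 10 and 11

**Corollary 10.** We check that the event in Proposition 6 fails with probability smaller than every power of $n$. The Gaussian prior gives such a probability to $|\theta|>(\log n)^{2/3}$. So we may assume $|\theta|\le(\log n)^{2/3}$, where the derivatives of $\log\pi$ are $O(\log n)$. The bounds below are uniform over this set, which eventually contains $\theta_0$.

*Mixtures.* Here $I=\operatorname{diag}(\omega_j)\int g'^2/g$ is constant. Since $g$, $g'$ and $g''$ are integrable, $\int g'=\int g''=0$. The complete-data score, and the Hessian plus $nI$, are therefore centered i.i.d. sums. Their terms have all moments, and their laws do not depend on $\theta$. Rosenthal's and Markov's inequalities give the required bounds. The third derivative is $O(n)$.

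Let $\tilde\theta_j$ be the median of class $j$ minus the median of $g$. Since $g$ is continuous and positive, Hoeffding's inequality gives the bound on $\tilde\theta-\theta$.

*Hidden Markov models.* Each row $u$ of the two matrices belongs to a state $s(u)$. It has probabilities $p_{uj}$ and counts $N_{uj}$, with total $N_u$. The score has entries $N_{uj}-N_up_{uj}$. The Hessian has blocks $-N_u\Gamma_u$, where $\Gamma_u$ is the covariance of the category indicators with the reference category removed. The third derivative is $O(n)$.

Let $P$ be the transition matrix and $\varpi$ its stationary law. Then $I$ has blocks $\varpi_{s(u)}\Gamma_u$. All $p_{uj}$ are at least $n^{-o(1)}$, and hence so are all $\varpi_s$ and all eigenvalues of $I$.

By the Markov chain tree formula, each nonzero entry of $I$ is, up to sign, a ratio of polynomials in the $e^{\theta_i}$ with nonnegative coefficients. The logarithm of such a ratio has bounded gradient. The entries are bounded by one, so $I$ is Lipschitz on $\mathbb R^d$.

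The score entries are martingales with bounded increments. By Azuma's inequality, they are $O(n^{1/2+a/3})$ with the required probability. The state occupation vector $N$ then satisfies $\|N-NP\|_1=O(n^{1/2+a/3})$. On vectors with zero sum, $P$ contracts the $\ell_1$ norm by the factor $1-\min P_{ij}$. Hence
$$\|N-n\varpi\|_1\le\frac{\|N-NP\|_1}{\min P_{ij}}\le n^{1/2+a/2}.$$
This gives the Hessian bound, and also $N_u\ge n^{1-o(1)}$. The empirical log odds are therefore within $n^{a/3-1/2+o(1)}$ of $\theta$. ∎

**Corollary 11.** We use three classical results.

1. Under differentiability in quadratic mean and a square-integrable Lipschitz constant, the LAN expansion holds uniformly on compact sets of $h$. See van der Vaart (1998), Theorem 7.2, Lemma 19.31 and the proof of Theorem 5.39.
2. Differentiability in quadratic mean passes to any measurable function of the observation. The new score is the conditional expectation of the old one (Le Cam and Yang, 1988).
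3. Differentiability in quadratic mean, nonsingular information $V$, uniformly consistent tests, and a prior density continuous and positive at $\theta_0$ together imply the Bernstein–von Mises theorem in total variation. The limit is $\mathcal N(V^{-1}n^{-1/2}\sum_i\dot\ell(x_i),V^{-1})$. See van der Vaart (1998), Theorem 10.1.

The first, applied to the complete data, gives $e_{n,T}\to0$ and $S_n\Rightarrow\mathcal N(0,J)$. The second gives $J\succeq V$ and lets us apply the third to the observed data. This yields condition (i) and the hypothesis of part 2 of Theorem 7. The last sentence of that theorem supplies (ii), and part 2 gives the claim. ∎
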